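# Truncation and smoothness of probit stick-breaking processes through a single coupling

Claude

*Autonomous unpublished manuscript*

**Summary.** We give short, self-contained proofs of the two theorems of Rodriguez & Dunson (2011) on probit stick-breaking processes. The first bounds the total variation error caused by truncating a mixture whose latent Gaussian variables are independent and identically distributed. The second states that a dependent process with constant atoms and continuous latent processes is almost surely continuous in total variation at each location. Both follow from drawing the mixture label with one fixed sequence of Gaussian noise. The label is geometric, which gives the first theorem with a smaller bound. It is also locally constant in the location, which gives the second. Neither proof estimates a series of weights.

*Keywords:* Coupling; Data Augmentation; Nonparametric Bayes; Stick-breaking Prior; Total Variation; Truncation

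## 1. Introduction

Stick-breaking priors (Sethuraman, 1994; Ishwaran & James, 2001) are a standard choice for the mixing distribution of a Bayesian nonparametric mixture, and they extend naturally to distributions indexed by time, space or covariates (MacEachern, 1999). In the probit stick-breaking process (PSBP) of Rodriguez & Dunson (2011), the proportion broken off at each step is the probit transform of a Gaussian variable. Two theorems support its use: finite versions approximate the infinite mixture, and nearby locations receive similar distributions. We follow the numbering of the preprint version of that paper.

The original truncation proof quotes a bound and a normalization criterion from Ishwaran & James (2001), evaluates a Gaussian double integral, and applies Jensen's inequality. Campbell et al. (2019, Lemmas 4.1 and D.1) halved the constant in the Ishwaran–James bound by considering the probability that the sample uses a discarded atom. Rigon & Durante (2021, Theorem 1) gave a bound for logit models that is additive over the observations.

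The original smoothness proof splits the series of weights into a head and a tail. The cut-off depends on the moving location, whose neighborhood depends in turn on the cut-off, so a further step is needed to complete it. Related continuity theorems appear in Wehrhahn et al. (2021) and Iturriaga et al. (2024). The shortest earlier route we know is to show that the weights are continuous and sum to one, and then to apply the lemma of Scheffé (1947). Gil-Leyva et al. (2020, Appendix A) pass from weights to measures by this type of argument.

This paper works with the mixture label instead of the weights. Writing the label as the first positive term of a Gaussian sequence is the data augmentation of Albert & Chib (2001), which Rodriguez & Dunson use for posterior sampling. Duan et al. (2007) define spatial labels in a similar way. The coupling inequality is classical (Lindvall, 1992), and its use for truncation is essentially that of Campbell et al. (2019). Our contribution is to use *the same augmentation noise for every truncation level and every location*. Each theorem then takes a few lines, and the normalization of the weights comes as a by-product.

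Section 2 introduces the label and states the truncation theorem. Section 3 treats collections of distributions, and Section 4 compares the argument with earlier ones. Appendices A to C contain the complete proofs of both theorems. Appendix D, on which they do not depend, concerns continuity at all locations simultaneously.

## 2. Truncated priors for a single distribution

Let the atoms $\theta_1,\theta_2,\ldots$ be independent draws from $G_0$. Independently of them, let $\alpha_1,\alpha_2,\ldots$ be independent $\mathsf N(\mu,\sigma^2)$ variables. The PSBP with $L\le\infty$ components is

$$
G^L=\sum_{l=1}^{L}w_l\,\delta_{\theta_l},\qquad w_l=u_l\prod_{r<l}(1-u_r), \tag{1}
$$

where $u_l=\Phi(\alpha_l)$ for $l<L$, and $u_L=1$ if $L$ is finite. For a kernel $k$, the prior predictive density of $\mathbf y=(y_1,\ldots,y_n)$ is

$$
p^L(\mathbf y)=\mathsf E\left\{\prod_{i=1}^n\int k(y_i\mid\phi)\,G^L(\mathrm d\phi)\right\}.
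$$

We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities. This is the larger of the two usual conventions, so our bounds hold under both.

Now take standard normal variables $\varepsilon_1,\varepsilon_2,\ldots$, independent of each other and of everything else, and define the *label*

$$
\xi^L=\text{the first } l<L \text{ with } \varepsilon_l<\alpha_l,\quad\text{or } L \text{ if there is none.} \tag{2}
$$

Given the latent variables, the label selects component $l$ with probability $w_l$. Unconditionally, $\xi^\infty$ is geometric with failure probability

$$
q=\Phi\left(-\frac{\mu}{\sqrt{1+\sigma^2}}\right)<1
$$

(see Appendix A). Since $\xi^L=\min(\xi^\infty,L)$, truncation changes a label with probability $q^L$. This leads to the following result, proved in Appendix B.

**THEOREM 1 (TRUNCATION).** *For the model (1) and all integers $n,L\ge1$,*

$$
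\|p^L-p^\infty\|\;\le\;2\min(1,\,nq^{L})\;\le\;4\left\{1-\left(1-q^{L-1}\right)^n\right\}.
$$

The right-hand side is the bound in Theorem 1 of Rodriguez & Dunson.

## 3. Smoothness for collections of distributions

Let $S$ be a metric space of locations. Replace the latent variables by independent processes $\{\alpha_l(s):s\in S\}$ with marginals $\mathsf N(\mu(s),\sigma^2(s))$, and keep the atoms constant. Then (1) defines weights $w_l(s)$ and measures $G_s$, which form a *dependent PSBP with constant atoms*. For $s_0\in S$, put

$$
Z_{s_0}(s)=\|G_s-G_{s_0}\|.
$$

In the terminology of Rodriguez & Dunson, a process has *continuous realizations* if, for each $s$, it is almost surely continuous at $s$. We say that it has *continuous paths* if, almost surely, it is continuous on all of $S$.

**THEOREM 2 (SMOOTHNESS).** *Consider a dependent PSBP with constant atoms and $L\le\infty$, whose latent processes have continuous realizations. For each $s\in S$, almost surely $\|G_t-G_s\|\to0$ as $t\to s$. Hence, for every $s_0\in S$:*

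*(a) $Z_{s_0}$ has continuous realizations;*

*(b) $\lim_{s\to s_0}Z_{s_0}(s)=0=Z_{s_0}(s_0)$ almost surely.*

*The same conclusions hold when the marginals of $\alpha_l$ depend on $l$, provided that each $G_s$ is still almost surely a probability measure.*

This is Theorem 2 of Rodriguez & Dunson. The proviso in the last sentence is part of their assumption that the latent processes define a dependent PSBP. The proof, in Appendix C, uses the fact that a finite label is decided by finitely many strict inequalities, which survive a small change of location.

That proof applies to one realization at a time. It therefore also gives continuous paths whenever the latent paths are continuous and the weights sum to one at all locations simultaneously. The next result, proved in Appendix D, shows that this holds in the usual models but does not follow from independence alone.

**PROPOSITION 1.** *Consider a dependent PSBP with constant atoms whose latent processes have continuous paths, and fix $s_0\in S$.*

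*(a) Suppose that $L<\infty$, or that $S$ is separable and the latent processes are identically distributed. Then, almost surely, all the $G_s$ are probability measures, and both $s\mapsto G_s$ (in total variation) and $Z_{s_0}$ are continuous on $S$.*

*(b) For $L=\infty$, $S=\mathbb R$ and non-atomic $G_0$, there are independent stationary Gaussian latent processes, with standard normal marginals and smooth paths, for which $Z_{s_0}$ almost surely has a point of discontinuity.*

## 4. Discussion

The best earlier arguments are already short, and what is saved here is the separate analysis of the weights that each of them requires.

For truncation, the shortest earlier route we know has five steps. It checks normalization, applies a coupling bound, expresses that bound through the $n$th moment of a partial sum of weights, applies Jensen's inequality, and computes the mean weights. We keep the coupling bound, and the normalization and moment calculations reduce to the single identity $\Pr(\xi^\infty>L)=q^L$. A union bound finishes the estimate. One elementary inequality is added, only to recover the form of the original, weaker bound.

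For smoothness, the earlier route checks normalization, compares the measures with their weight sequences in $\ell^1$, and upgrades coordinatewise convergence to $\ell^1$ convergence. Here the tools already used for truncation are enough, together with bounded convergence for an indicator. Finite and infinite $L$ are treated together, and no control of the total mass at neighboring locations is needed.

The truncation proof uses only the marginal law of each label. It therefore applies unchanged to the dependent model of Section 3 observed at $s_1,\ldots,s_n$. There it gives the bound $2\sum_i q(s_i)^L$, where $q(s)$ is computed from $\mu(s)$ and $\sigma^2(s)$, whatever the dependence between locations.

## A. Properties of the label

Write $\Pr_\varepsilon$ and $\mathsf E_\varepsilon$ for probability and expectation over the noise alone. For $l<L$, the event $\xi^L=l$ means that $\varepsilon_r\ge\alpha_r$ for all $r<l$ and $\varepsilon_l<\alpha_l$. For $l=L<\infty$, the last condition is absent. Independence of the noise gives, for every integer $l\le L$,

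$$
\Pr\nolimits_\varepsilon(\xi^L=l)=w_l. \tag{3}
$$

Unconditionally, the differences $\alpha_l-\varepsilon_l$ are independent $\mathsf N(\mu,1+\sigma^2)$ variables, so

$$
\Pr(\xi^\infty>m)=\Pr(\alpha_l-\varepsilon_l\le0\text{ for all }l\le m)=q^m. \tag{4}
$$

Thus the label is almost surely finite, and by (3) the weights almost surely sum to one.

Finally, let $\{\nu_\ell\}$ be a countable family of measures of mass at most one, and let $\zeta,\zeta'$ be random indices. The triangle inequality gives

$$
\|\mathsf E\,\nu_\zeta-\mathsf E\,\nu_{\zeta'}\|\le\mathsf E\,\|\nu_\zeta-\nu_{\zeta'}\|\le2\Pr(\zeta\ne\zeta'). \tag{5}
$$

## B. Proof of Theorem 1

Give each observation its own independent noise sequence, used for both $L$ and $\infty$. Let $\boldsymbol\xi^L$ and $\boldsymbol\xi^\infty$ be the resulting vectors of $n$ labels. For $\ell\in\mathbb N^n$, let $\nu_\ell$ have density $\mathsf E\prod_i k(y_i\mid\theta_{\ell_i})$. Expanding the product in the definition of the predictive density and using (3), we get $p^L=\mathsf E\,\nu_{\boldsymbol\xi^L}$ and $p^\infty=\mathsf E\,\nu_{\boldsymbol\xi^\infty}$. By (5), the union bound and (4),

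$$
\|p^L-p^\infty\|\le2\Pr(\xi_i^\infty>L\text{ for some }i)\le2\min(1,nq^L).
$$

For the second inequality, put $x=q^{L-1}$. Since $(1-x)^n(1+nx)\le(1-x)^n(1+x)^n\le1$,

$$
1-(1-x)^n\ge\frac{nx}{1+nx}\ge\tfrac12\min(1,nq^L).\qquad\blacksquare
$$

## C. Proof of Theorem 2

Fix $s$, and fix a realization of the atoms and latent processes such that

$$
\text{every }\alpha_l\text{ is continuous at }s,\qquad\text{and}\qquad\sum_l w_l(s)=1. \tag{6}
$$

Almost every realization qualifies, by the continuity assumption and Appendix A (or the proviso, if the marginals depend on $l$).

Define $\xi(t)$ by (2) from the values $\alpha_l(t)$, using the same noise for all $t$. Put $\nu_l=\delta_{\theta_l}$ and $\nu_\infty=0$. Then (3) gives $G_t=\mathsf E_\varepsilon\,\nu_{\xi(t)}$ for every $t$.

For almost every noise sequence, $\xi(s)$ is finite and $\varepsilon_l\ne\alpha_l(s)$ for all $l$. The finitely many comparisons that decide $\xi(s)$ are then strict, so $\xi(t)=\xi(s)$ for all $t$ close enough to $s$. By (5) and bounded convergence, along any sequence $t\to s$,

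$$
|Z_{s_0}(t)-Z_{s_0}(s)|\le\|G_t-G_s\|\le2\Pr\nolimits_\varepsilon\{\xi(t)\ne\xi(s)\}\longrightarrow0.
$$

This proves the first assertion and (a). Taking $s=s_0$ gives (b). $\blacksquare$

## D. Continuity at all locations simultaneously

*Proof of Proposition 1(a).* By Appendix C, it is enough to show that, almost surely, (6) holds for every $s$. This is immediate if $L<\infty$, so let $L=\infty$.

Take $U$ in a countable base of $S$ and $m\in\mathbb N$. The events $\{\alpha_l\ge-m\text{ on }U\}$, $l\ge1$, are determined by a countable dense subset of $U$. They are independent and equally likely, so by the second Borel–Cantelli lemma, almost surely either none or infinitely many of them occur. Fix a realization with continuous latent paths for which this holds for all pairs $(U,m)$.

Given any $s$, continuity of $\alpha_1$ provides a pair with $s\in U$ and $\alpha_1\ge-m$ on $U$. Hence $\alpha_l(s)\ge-m$ for infinitely many $l$, and

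$$
1-\sum_l w_l(s)=\prod_l\{1-\Phi(\alpha_l(s))\}=0.\qquad\blacksquare
$$

*Proof of Proposition 1(b).* We use the classical nested-interval argument for lacunary trigonometric series. Let $A_j$ have density $xe^{-x^2/2}$ on $(0,\infty)$ and let $\psi_j$ be uniform on $[0,2\pi]$, all independent. Each $A_j\cos(4^js+\psi_j)$ is a stationary Gaussian process with standard normal marginals. Partition $\mathbb N$ into blocks $B_l$ of size $l^2$, and set

$$
\alpha_l(s)=\frac1l\sum_{j\in B_l}A_j\cos(4^js+\psi_j).
$$

These processes are independent, stationary and Gaussian, with standard normal marginals and smooth paths.

The set $\{s:\cos(4^js+\psi_j)\le-1/2\}$ consists of closed intervals of length $\lambda_j=(2\pi/3)4^{-j}$, repeated with period $3\lambda_j$. Every closed interval of length $\lambda_{j-1}=4\lambda_j$ contains one of them. Nesting these intervals gives a point $s^*$ at which all the cosines are at most $-1/2$.

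Since $\mathsf E A_j=\sqrt{\pi/2}>1$, Chebyshev's inequality gives $\Pr(\sum_{j\in B_l}A_j<l^2)=O(l^{-2})$. By the first Borel–Cantelli lemma, almost surely $\alpha_l(s^*)\le-l/2$ for all large $l$. Therefore $\sum_l\Phi(\alpha_l(s^*))<\infty$, so $\prod_l\{1-\Phi(\alpha_l(s^*))\}>0$ and $\sum_l w_l(s^*)<1$.

On the other hand, almost surely the atoms are distinct and the weights sum to one at $s_0$ and at every rational point. For all $t$ we then have

$$
Z_{s_0}(t)=\sum_l w_l(t)+1-2\sum_l\min\{w_l(t),w_l(s_0)\}.
$$

The last sum is continuous in $t$, because its terms are continuous and dominated by $w_l(s_0)$. The first sum equals one on the rationals and is smaller at $s^*$. Hence $Z_{s_0}$ is discontinuous at $s^*$. $\blacksquare$
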